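# Second-Order Theory of Cross-Validation for Local Linear Quantile Regression with Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandwidths chosen by check-loss cross-validation for local linear quantile regression with $p$ continuous and $q$ discrete covariates. We cover the rescaled split-sample rule, for which Li, Li and Li (2021) give consistency without a rate, and the leave-one-out rule, which they leave open. We assume i.i.d. data, a smooth design density, a four times differentiable conditional distribution function, a unique nondegenerate minimizer of the asymptotic risk, and a fine search grid of polynomial size. Both rules are then asymptotically optimal, simultaneously over a grid of quantile levels. The selected bandwidth constants have error $O_P(n^{-\min(p,4)/(2p+8)+\epsilon})$ for every $\epsilon>0$. For $p\le3$ we find their limit distribution at the rate $n^{-p/(2p+8)}$; it is normal when the optimal discrete smoothing constants are positive. For leave-one-out, these rates and limits require a kernel from a class containing the Epanechnikov and triangular kernels. We also prove weak convergence, at interior points, of the interpolated quantile process with quantile-specific cross-validated bandwidths.

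*Keywords:* Bandwidth selection, Check function, Discrete regressors, Leave-one-out, Limit distribution

*JEL Classification:* C13, C14, C21

## 1 Introduction

The accuracy of a kernel estimator depends heavily on its smoothing parameters, and cross-validation is the usual way of choosing them. In mean regression its random error is well understood. With one regressor, Härdle, Hall and Marron (1988) show that the selected bandwidth is asymptotically normal with relative error of order $n^{-1/10}$. Racine and Li (2004) and Li and Racine (2004) obtain convergence rates when continuous and discrete regressors are smoothed together.

Less is known for other loss functions. Hall and Jones (1990) and Leung (2005) study the asymptotic optimality of cross-validation for robust smoothers. Li, Lin and Racine (2013) cross-validate a conditional distribution function and then invert it. Chen, Li, Li and Li (2019) use the check function to choose bandwidths and remove irrelevant covariates. Huang and Lin (2021) give rates for the cross-validated local composite quantile estimator, which pools several quantile levels as a substitute for local polynomial mean regression.

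The closest work is Li, Li and Li (2021), hereafter LLL. They consider the local linear quantile estimator (Yu and Jones, 1998) with mixed covariates. Their main theorem states that rescaled split-sample cross-validation (RCV) consistently estimates the optimal bandwidth constants, and it gives no rate. They pose two further problems: to justify leave-one-out cross-validation (LOO), which performs better in their simulations, and to prove weak convergence of the quantile process with data-driven bandwidths. To our knowledge, no limit distribution is available for a bandwidth selected by the check loss.

Under the assumptions in Appendix A, which require more smoothness than LLL, we make three contributions. First, we prove that LOO and RCV are asymptotically optimal simultaneously over a grid of quantile levels, and we correct the bias term due to the discrete kernel. Second, we obtain a convergence rate in every dimension and the limit distribution for up to three continuous covariates. This is our main result; for LOO it needs a kernel such as the Epanechnikov or the triangular. Third, we prove the conjectured weak convergence for the interpolated quantile process at interior points.

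The main result does not follow from uniform Bahadur representations such as those of Kong, Linton and Xia (2010) and Guerre and Sabbah (2012). The limit law is determined by terms of order $1/n$ in the criterion, whereas the Bahadur remainder multiplied by the estimation error has order $n^{-5/(p+4)}$. LOO raises a further difficulty. Deleting an observation moves a fitted quantile by a random amount, comparable to a spacing of order statistics, which its linear approximation does not capture. We show that these discrepancies average out. To do so we use observations near the edges of one kernel window to perturb one local fit while leaving finitely many others exactly unchanged.

## 2 Local linear estimation and cross-validation

Let $(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d., with $Y_i\in\mathbb R$, $X_i\in\mathbb R^p$, $p\ge1$, and $Z_i$ in a finite set of $q$-vectors. Write $F(y|x,z)$ for the conditional distribution function, $Q_\tau(x,z)$ for its $\tau$-quantile, and $f_{xz}$ for the density of the covariates. Put
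$$f_e(x,z)=\partial_yF(Q_\tau(x,z)|x,z),\qquad f=f_ef_{xz}.$$
The level $\tau$ lies in a compact interval $\mathcal T\subset(0,1)$ and is often suppressed.

Let $\rho_\tau(y)=y(\tau-1\{y<0\})$, $\mathbf K(u)=\prod_kK(u_k)$ and $\Lambda_\lambda(z',z)=\prod_k\lambda_k^{1\{z_k'\ne z_k\}}$, with $0^0=1$. Products and ratios of vectors are taken coordinatewise. The estimator $\widehat Q(x,z)$ is the smallest intercept $\beta_0$ among the minimizers of
$$\sum_j\rho_\tau\big(Y_j-\beta_0-\beta^\top(X_j-x)\big)\,\mathbf K\Big(\frac{X_j-x}{h}\Big)\Lambda_\lambda(Z_j,z),$$
and is zero if there is no smallest one. For a weight function $M$ and a validation set $\mathcal V$ of size $n_v$, define
$$\mathsf{CV}(h,\lambda)=\frac1{n_v}\sum_{i\in\mathcal V}M(X_i)\,\rho_\tau\big(Y_i-\widehat Q_{(i)}(X_i,Z_i)\big),$$
where $\widehat Q_{(i)}$ is computed from a training sample of size $m$:

- **RCV:** the training sample is $\{1,\dots,m\}$, $\mathcal V=\{m+1,\dots,n\}$, and $m/n\to\varpi\in(0,1)$.
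- **LOO:** the training sample omits only $i$, $\mathcal V=\{1,\dots,n\}$, and $m=n-1$.

Let $\mathsf{CV}_*$ be the same average with $Q$ in place of $\widehat Q_{(i)}$. We parametrize the bandwidths by
$$b=m^{-1/(p+4)},\qquad h=ab,\qquad\lambda=db^2,\qquad\theta=(a,d)\in\Theta_\infty=(0,\infty)^p\times[0,\infty)^q.$$
Let $\hat\theta=(\hat a,\hat d)$ minimize $\mathsf{CV}$ over a grid $\mathcal H$. The full-sample bandwidths are $\hat h=\hat an^{-1/(p+4)}$ and $\hat\lambda=\hat dn^{-2/(p+4)}$.

Set
$$H=\prod_kh_k,\qquad N=mH,\qquad\chi=\sum_kh_k^2+\sum_k\lambda_k,\qquad r=\chi+N^{-1/2}.$$
Let $\mu_2=\int u^2K(u)\,du$, and let $I_k(z',z)$ indicate that $z'$ and $z$ differ in coordinate $k$ only. The leading bias is
$$B(x,z;h,\lambda)=\frac{\mu_2}2\sum_{k=1}^ph_k^2\,\partial_k^2Q(x,z)+\sum_{k=1}^q\lambda_k\sum_{z'}I_k(z',z)\frac{f_{xz}(x,z')\,[\tau-F(Q(x,z)|x,z')]}{f(x,z)}.\tag{2.1}$$
In LLL (version of February 2020) the last numerator is $f(x,z')[Q(x,z')-Q(x,z)]$, which is its linearization. The gap between the quantiles of two cells does not shrink with $n$, so in general the optimal constants must be computed from (2.1).

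With $\langle\varphi\rangle=\sum_z\int\varphi Mf\,dx$, define
$$\mathsf{MSE}(h,\lambda)=\Big\langle B^2+\frac{\tau(1-\tau)\int\mathbf K^2}{Nf_e^2f_{xz}}\Big\rangle=b^4g(\theta).$$
The function $g$ does not depend on $m$. Let $\theta^0=(a^0,d^0)$ be its minimizer, $G=\frac12\nabla^2g(\theta^0)$, and $B_\theta=B(\cdot\,;a,d)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We call quantities of that size *negligible*. Following Erdős, Knowles and Yau (2013), we write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $|\xi|\le n^\epsilon\xi'$ w.o.p. for every $\epsilon>0$. All such statements are uniform in $\tau$ and the other parameters. They therefore hold simultaneously over polynomially many parameter values. Throughout, $\mathcal T_n\subset\mathcal T$ is a nonrandom set of polynomial size.

**THEOREM 2.1.** *Suppose that Assumptions 1(i) and 2–5 hold. For both RCV and LOO, uniformly over $\mathcal H$,*
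$$\mathsf{CV}(h,\lambda)=\mathsf{CV}_*+\tfrac12\mathsf{MSE}(h,\lambda)+O_\prec(r^{9/4}),\qquad\mathsf{MSE}(h,\lambda)\asymp r^2.$$
*Consequently $\max_{\tau\in\mathcal T_n}|\hat\theta_\tau-\theta_\tau^0|\prec b^{1/4}$.*

To describe the next term of the expansion, let $K_a(u)=\mathbf K(u/a)/\prod_ka_k$. With gradients in $\theta$ evaluated at $\theta^0$, put
$$k_1=\nabla K_a,\qquad k_2=K_{a^0}*k_1,\qquad\dot B=\nabla B_\theta,\qquad c_0=\tau^2(1-\tau)^2\sum_z\int\frac{M^2}{f_e^2}\,dx.$$
The last $q$ coordinates of $k_1$ and $k_2$ are zero. Define
$$\Omega_{\rm LOO}=2c_0\int(k_2-k_1)(k_2-k_1)^\top,$$
$$\Omega_{\rm RCV}=\frac{\tau(1-\tau)}{1-\varpi}\mathsf E\big[(M^2\dot B\dot B^\top)(X_1,Z_1)\big]+2c_0\int k_2k_2^\top+\frac{\varpi c_0}{1-\varpi}\int k_1k_1^\top.$$
Finally, let $\gamma_1(t)=b^{2/3}$, $\gamma_2(t)=bt^{1/6}$, and $\gamma_p(t)=bt^{1/2}$ for $p\ge3$.

**THEOREM 2.2.** *Suppose that Assumptions 1(i) and 2–5 hold, and for LOO also Assumption 1(ii). There are random vectors $W_n\prec1$ such that, uniformly on compact subsets of $\Theta_\infty$, with $t=|\theta-\theta^0|+b^2$,*
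$$\frac{\mathsf{CV}(\theta)-\mathsf{CV}(\theta^0)}{b^4}=\frac{g(\theta)-g(\theta^0)}2+b^{p/2}(\theta-\theta^0)^\top W_n+O_\prec\big(b^2t+b^{p/2}t^{3/2}+b^{p/2}\gamma_p(t)\big).\tag{2.2}$$
*For fixed $\tau$, $W_n\xrightarrow{d}W\sim\mathsf N(0,\Omega)$, where $\Omega$ is $\Omega_{\rm RCV}$ or $\Omega_{\rm LOO}$.*

Our main result follows from this expansion. Since some $d_k^0$ may vanish, we introduce the cone
$$\mathcal K=\{w\in\mathbb R^{p+q}:\ w^\top\nabla g(\theta^0)=0,\ \ w_{p+k}\ge0\text{ whenever }d^0_k=0\}.$$

**THEOREM 2.3.** *Suppose that the conditions of Theorem 2.2 hold.*

*(i) For every $p$, $\ \max_{\tau\in\mathcal T_n}|\hat\theta_\tau-\theta^0_\tau|\prec n^{-\min(p,4)/(2p+8)}$.*

*(ii) If $p\le3$, then for fixed $\tau$,*
$$m^{p/(2p+8)}(\hat\theta-\theta^0)\xrightarrow{d}\arg\min_{w\in\mathcal K}\big\{\tfrac12w^\top Gw+w^\top W\big\}.$$
*If all $d_k^0>0$, the limit is $\mathsf N(0,G^{-1}\Omega G^{-1})$, and the leading $p\times p$ block of its covariance is positive definite.*

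In the last case the relative error of $\hat h$ has exact order $n^{-1/10}$, $n^{-1/6}$ and $n^{-3/14}$ for $p=1,2,3$.

The theorem also distinguishes the two rules, which are equivalent to first order. Take $p=1$, $q=0$, the Epanechnikov kernel, constant $f_e$, an indicator weight $M$ and $\varpi=1/2$. Up to the common factor $(a^0)^{-3}$,
$$\int k_1^2=\tfrac9{10},\qquad\int k_1k_2=\tfrac{477}{2560},\qquad\int k_2^2=\tfrac{69}{770},\qquad\tau(1-\tau)\mathsf E[M^2\dot B^2]=\tfrac35c_0.$$
The last identity uses $g'(a^0)=0$. The limiting variance of $n^{1/10}(\hat a-a^0)$ is then about $2.12$ times as large for RCV as for LOO.

## 3 The quantile process with the selected bandwidths

Fix $x_0$ in the set $\mathcal X_0$ of Assumption 3, and fix $z_0$. For each $\tau\in\mathcal T_n$, compute the full-sample estimate at $(x_0,z_0)$ with bandwidths $(\hat h_\tau,\hat\lambda_\tau)$. Let $\widehat Q^\diamond_\tau$ be the linear interpolant of these values, as in Qu and Yoon (2015) and Section 6 of LLL.

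**THEOREM 3.1.** *Suppose that Assumptions 1(i) and 2–5 hold, and that $\mathcal T_n$ contains the endpoints of $\mathcal T$ and has mesh $o(n^{-2/(p+4)})$. For both RCV and LOO,*
$$n^{2/(p+4)}\big[\widehat Q_\tau^\diamond-Q_\tau(x_0,z_0)\big]\Rightarrow B_{\tau,\theta_\tau^0}(x_0,z_0)+\mathbb G(\tau)\quad\text{in }C(\mathcal T),$$
*where $\mathbb G$ is a centered Gaussian process with*
$$\mathsf E\,\mathbb G(\tau)\mathbb G(\tau')=\frac{(\tau\wedge\tau'-\tau\tau')\int K_{a^0_\tau}K_{a^0_{\tau'}}}{(f_{xz}f_{e,\tau}f_{e,\tau'})(x_0,z_0)}.$$

The same limit is obtained with the infeasible optimal bandwidths.

## 4 Conclusion

Under the assumptions above, the nonsmoothness of the check function does not contribute to the limit law of the selected bandwidths when $p\le3$. That law is determined by linear and quadratic forms in the signs of the errors. Two questions remain: the limit law for $p\ge4$, and the LOO limit law for kernels outside Assumption 1(ii).

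## Appendix A Assumptions

**ASSUMPTION 1.** *(i) $K$ is an even Lipschitz probability density supported on $[-1,1]$, and $K'$ has bounded variation. (ii) $K$ is a polynomial on $[0,1]$, $K(0)>0$ and $K'(1-)\ne0$.*

**ASSUMPTION 2.** *The observations are i.i.d.*

**ASSUMPTION 3.** *$M$ is bounded, measurable and nonnegative, and vanishes outside a compact subset $\mathcal X_0$ of an open set $\mathcal X$. For $x\in\mathcal X$ and all $y,z$, the functions $f_{xz}$ and $F$ have bounded continuous derivatives, in $x$ and $(y,x)$, up to orders two and four respectively. The functions $f_{xz}$ and $f_e$ are bounded away from zero on $\mathcal X$, uniformly in $\tau\in\mathcal T$.*

**ASSUMPTION 4.** *For each $\tau\in\mathcal T$, $g$ has a unique minimizer in $\Theta_\infty$, and $G$ is positive definite.*

**ASSUMPTION 5.** *The grid $\mathcal H$ is nonrandom and of polynomial size. For some $\epsilon_0>0$, its points satisfy $N\ge n^{\epsilon_0}$ and $\chi\le n^{-\epsilon_0}$. On each compact subset of $\Theta_\infty$, every $\theta$ is within $O(b^4)$ of a grid point, uniformly.*

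The Epanechnikov and triangular kernels satisfy both parts of Assumption 1. No moment of $Y_i$ is needed. Compared with LLL, we require more derivatives, a nondegenerate Hessian, a finer grid and polynomial margins in Assumption 5. We do not need their conditions linking $\chi$ to $H$.

Assumption 4 implies $\langle B^2\rangle\ge c\chi^2$. Otherwise, by compactness, for some $\tau$ the bias would vanish along a nonzero nonnegative direction in $(a^2,d)$, and moving from $\theta^0$ in that direction would not increase $g$. Hence $\mathsf{MSE}\asymp r^2$, and the sublevel sets of $g$ are compact uniformly in $\tau$. It follows that $\theta^0_\tau$ is continuous in $\tau$ and that, on compact sets,
$$g(\theta)-g(\theta^0)\ge c|\theta-\theta^0|^2.\tag{A.1}$$

## Appendix B Proofs of the main results

The proofs use Propositions C.1–C.5 of Appendix C. We take $n$ large. In the *compact case*, $\theta$ ranges over a fixed compact box $\Theta\subset\Theta_\infty$ containing all $\theta^0_\tau$. Then $N\asymp b^{-4}$, and we reset $r=b^2$, which has the same order.

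Write $Y_i=Q_{U_i}(X_i,Z_i)$, with $U_i$ uniform and independent of the covariates. Put
$$e_i=Y_i-Q(X_i,Z_i),\qquad\psi_i=\tau-1\{U_i<\tau\},\qquad\alpha=r\log^3n.$$
We call $\psi_i$ the *sign* of observation $i$. The observation is *near* if $-\tau\alpha\le U_i-\tau\le(1-\tau)\alpha$, and *far* otherwise. Its covariates, sign and near/far label are mutually independent. Let $\tilde\psi_i=\psi_i1\{i\text{ far}\}$.

For a point $(x,z)$ with $x\in\mathcal X_0$, put
$$u_j=\frac{X_j-x}h,\quad\zeta_j=(1,u_j^\top)^\top,\quad w_j=\mathbf K(u_j)\Lambda_\lambda(Z_j,z),\quad y_j=Y_j-Q(x,z)-\nabla_xQ(x,z)^\top(X_j-x).$$
The *window* is the box $x+h[-1,1]^p$. With sums over the training sample, define
$$\Phi=\sum_j\mathbf K(u_j)\zeta_j1\{Z_j=z\}\tilde\psi_j,\qquad L=B+\frac{\Phi_1}{Nf}.$$
Let $\mathbb B=\{\beta\in\mathbb R^{p+1}:|\beta|\le r\log^2n\}$. For real $s$, let $\hat\beta(s)$ be the lexicographically smallest minimizer over $\mathbb B$ of $\sum_jw_j\rho_\tau(y_j-\zeta_j^\top\beta)-s\beta_1$. Set
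$$\delta=\hat\beta_1(0),\qquad R(s)=\hat\beta_1(s)-L-\frac s{Nf},\qquad R=R(0).$$
For $\beta\in\mathbb B$, the residual of a far observation in the window with $Z_j=z$ has the same sign as $e_j$. Together these observations contribute $\text{const}-\Phi^\top\beta$ to the objective. With $\mathbf e=(1,0,\dots,0)^\top$, we obtain the following exact property.

> **(F)** The function $R(\cdot)$ depends on the far observations with $Z_j=z$ only through $\Phi$. Replacing $\Phi$ by $\Phi+y\mathbf e$ replaces $R(s)$ by $R(s+y)$.

A subscript $i$ on $M,\delta,L,R$ means evaluation at $(X_i,Z_i)$ with the training sample of $i$. Inside $\langle\cdot\rangle$, the LOO version of $L$ sums over all $n$ observations. For near $i$, its value at $(X_i,Z_i)$ equals $L_i$.

Define
$$\ell_i(v)=\rho_\tau(e_i-v)-\rho_\tau(e_i),\qquad\bar\ell(v)=\int_0^v[F(Q(x,z)+s|x,z)-\tau]\,ds.$$
Then $\bar\ell$ is the conditional mean of $\ell_i$, and $\bar\ell'(v)=f_ev+O(v^2)$. By Proposition C.1(a), w.o.p.
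$$\mathsf{CV}-\mathsf{CV}_*=-\frac1{n_v}\sum_{i\in\mathcal V}M_i\tilde\psi_i\delta_i+\frac1{n_v}\sum_{i\in\mathcal V\text{ near}}M_i\ell_i(\delta_i).\tag{B.1}$$
From now on we take (B.1) as the definition of $\mathsf{CV}-\mathsf{CV}_*$, which is then bounded.

Let $\mathcal F$ be generated by the near/far labels and the far observations. The function $L$ is $\mathcal F$-measurable, and we have a second property.

> **(N)** Given $\mathcal F$, the near validation observations are i.i.d. Their number is $n_v\alpha(1+O_\prec(r^{1/2}))$. W.o.p., each corresponding term $M_i\ell_i(L_i)$ has conditional mean $\alpha^{-1}\langle\bar\ell(L)/f_e\rangle$.

The last statement holds because $1\{i\text{ far}\}\ell_i(v)=-\tilde\psi_iv$ has mean zero for $|v|\le r\log^2n$. It remains true when $M$ is restricted to a subset.

### B.1 Proof of Theorem 2.1

We first show that the first term of (B.1) is $O_\prec(n^{-1/2}r)$. For RCV this is Hoeffding's inequality, conditionally on the training sample and all covariates.

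For LOO we use the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020). Partition $\{1,\dots,n\}$ into consecutive blocks of length $2^l$, the last possibly shorter, for $0\le l\le l_*$, where $n/4<2^{l_*}\le n/2$. Let $\delta_i^l$ be computed without the level-$l$ block containing $i$. Then
$$\delta_i=\sum_{l<l_*}(\delta_i^l-\delta_i^{l+1})+\delta_i^{l_*}.$$

Fix $l<l_*$. For $X_i\in\mathcal X_0$, let $n_i$ count the observations of the sibling block in the window of $i$; otherwise put $n_i=0$. Different sibling pairs contribute independently to $\sum_in_i$. Each contribution is $\prec2^l(1+2^lH)=O(n2^lH)$, and the total mean is $O(n2^lH)$. Bernstein's inequality gives $\sum_in_i\prec n2^lH$.

Since $n_i\prec N$ and $Nr^2\ge1$, Proposition C.1(b) gives $M_i^2(\delta_i^l-\delta_i^{l+1})^2\prec n_ir^2/N$. Within each level-$l$ block, apply Hoeffding's inequality conditionally on all covariates and on the observations outside the block. The Cauchy–Schwarz inequality over blocks then yields
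$$\sum_iM_i\tilde\psi_i(\delta_i^l-\delta_i^{l+1})\prec(n2^{-l})^{1/2}(n2^lHr^2/N)^{1/2}\asymp n^{1/2}r.$$
The term with $\delta_i^{l_*}$ involves at most four blocks and has the same bound. This proves the claim.

In the second term of (B.1), replacing $\delta_i$ by $L_i$ costs $O_\prec(r\cdot r^{3/2})$. By (N) and Hoeffding's inequality, the result is $\frac12\langle L^2\rangle+O_\prec(r^{5/2})$. Direct calculation gives $\mathsf E\langle L^2\rangle=\mathsf{MSE}+O_\prec(r^3)$, and Proposition C.2 gives $\langle L^2\rangle-\mathsf E\langle L^2\rangle\prec H^{1/2}r^2$. Since $n^{-1/2}r\le H^{1/2}r^2\le r^{9/4}$, the expansion follows.

Compare $\hat\theta$ with a grid point nearest to $\theta^0$. W.o.p. $g(\hat\theta)$ is bounded, so $\hat\theta$ lies in a fixed compact set. There the expansion gives $g(\hat\theta)-g(\theta^0)\prec b^{1/2}$, and (A.1) completes the proof. ∎

### B.2 Proof of Theorem 2.2

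We work in the compact case. Define
$$\mathsf C(\theta)=\tfrac12\langle L^2\rangle-\frac1{n_v}\sum_{i\in\mathcal V}M_i\tilde\psi_iL_i,\qquad\Delta(\theta)=\mathsf{CV}(\theta)-\mathsf{CV}_*-\mathsf C(\theta).$$
We treat in turn the mean of $\mathsf{CV}-\mathsf{CV}_*$, the fluctuation of $\Delta$ and the fluctuation of $\mathsf C$.

*Step 1: the mean.* We have $\mathsf E[\mathsf{CV}-\mathsf{CV}_*]=\langle\mathsf E\bar\ell(\delta)/f_e\rangle$. By Proposition C.4,
$$\mathsf E[\mathsf{CV}(\theta)-\mathsf{CV}(\theta^0)]=\tfrac12b^4[g(\theta)-g(\theta^0)]+O_\prec(b^6t).\tag{B.2}$$

*Step 2: the fluctuation of $\Delta$.* By (B.1),
$$\Delta=-\frac1{n_v}\sum_{\mathcal V}M_i\tilde\psi_iR_i+\frac1{n_v}\sum_{\mathcal V\text{ near}}M_i[\ell_i(\delta_i)-\ell_i(L_i)]+\Big[\frac1{n_v}\sum_{\mathcal V\text{ near}}M_i\ell_i(L_i)-\tfrac12\langle L^2\rangle\Big].$$
Tile $\mathbb R^p$ with cubes $\mathcal Q$ of side $b$. Let $\Delta_{\mathcal Q}$ be $\Delta(\theta)-\Delta(\theta^0)$ with $M$ restricted to $\mathcal Q$. We claim that
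$$b^{-p}\Delta_{\mathcal Q}\prec b^4\gamma_p(t).\tag{B.3}$$
Note that $b^{-p}/n_v\asymp b^4$ and $bt^{1/2}=O(\gamma_p(t))$. A cube contains $O_\prec(b^{-4})$ observations, of which $O_\prec(b^{-2})$ are near. Marking values at $\theta^0$ by a superscript $0$, Proposition C.1 gives
$$R_i\prec b^3,\qquad R_i-R_i^0\prec b^3t^{1/2},\qquad L_i-L_i^0\prec b^2t.$$

For RCV, the first term of $\Delta$ contributes $O_\prec(b^5t^{1/2})$ to (B.3), by Hoeffding's inequality. For LOO it contributes $O_\prec(b^4\gamma_p(t))$, by Proposition C.5.

For the second term, $\ell_i$ is 1-Lipschitz and piecewise linear, with one kink at $e_i$. The increment of $\ell_i(\delta_i)-\ell_i(L_i)$ is therefore at most
$$|R_i-R_i^0|+\min(|R_i|,|L_i-L_i^0|)\,1\{|e_i-L_i|\le|R_i|+|L_i-L_i^0|\}$$
in absolute value. Conditioning on $\mathcal F$ shows that $O_\prec(n^\epsilon b^{-4}(b^3+b^2t))$ near observations in $\mathcal Q$ satisfy $|e_i-L_i|\le n^\epsilon(b^3+b^2t)$. The contribution is thus $O_\prec(b^5t^{1/2}+b^5t)$.

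For the third term we use (N). The conditionally centered increment is $O_\prec(b^4\cdot b^{-1}\cdot b^2t)$ by Bernstein's inequality. The error in the number of near observations contributes $O_\prec(b\cdot b^4t)$. Replacing $\bar\ell(v)$ by $f_ev^2/2$ contributes $O_\prec(b^6t)$.

This proves (B.3). By Proposition C.2,
$$\Delta(\theta)-\Delta(\theta^0)-\mathsf E[\Delta(\theta)-\Delta(\theta^0)]\prec b^{4+p/2}\gamma_p(t).\tag{B.4}$$

*Step 3: the fluctuation of $\mathsf C$.* For a bounded function $k$ with support in a fixed compact set, let
$$Tk(x,z)=\frac{b^2}{f(x,z)}\sum_jk\Big(\frac{X_j-x}b\Big)1\{Z_j=z\}\tilde\psi_j.$$
By Bernstein's inequality, both $Tk$ and the Euclidean norm of its coefficient vector are $\prec\|k\|_2+b^2\|k\|_\infty$. We have $\bar L_\theta:=L/b^2=B_\theta+TK_a$.

Since $K'$ has bounded variation, $\nabla K_a$ is bounded and is Lipschitz in $a$ in the $L^1$ norm. Hence $K_a-K_{a^0}-(\theta-\theta^0)^\top k_1$ has $L^2$ norm $O(t^{3/2})$ and supremum $O(t)$. It follows that
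$$\bar L_\theta=\bar L_{\theta^0}+(\theta-\theta^0)^\top\dot L+\mathcal E,\qquad\dot L=\dot B+Tk_1\prec1,\qquad\mathcal E\prec t^{3/2}.$$
Define
$$W_n=b^{-p/2}\big(\langle\bar L_{\theta^0}\dot L\rangle-\mathsf E\langle\bar L_{\theta^0}\dot L\rangle\big)-\frac{m^{1/2}}{n_v}\sum_{i\in\mathcal V}M_i\tilde\psi_i\dot L_i.$$

By Proposition C.2, the centered remainder in the linearization of $\langle\bar L_\theta^2\rangle$ is $O_\prec(b^{p/2}t^{3/2})$. Given the covariates, $n_v^{-1}\sum M_i\tilde\psi_i\mathcal E_i$ is a linear form plus an off-diagonal quadratic form in independent, bounded, centered variables. Each $L^\nu$ norm of such a form is at most $C_\nu$ times the Euclidean norm of its coefficients (Whittle, 1960). This term is therefore $O_\prec(n^{-1/2}t^{3/2})$. The same two arguments give $W_n\prec1$. Since $m^{-1/2}=b^{2+p/2}$,
$$\mathsf C(\theta)-\mathsf C(\theta^0)-\mathsf E[\mathsf C(\theta)-\mathsf C(\theta^0)]=b^{4+p/2}\big[(\theta-\theta^0)^\top W_n+O_\prec(t^{3/2})\big].$$
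Together with (B.2) and (B.4), this proves (2.2).

*Step 4: the limit of $W_n$.* Put $\xi_i=\tilde\psi_i(M\dot B)(X_i,Z_i)$ and
$$\Gamma_{ij}[k]=b^{-p/2}\,\tilde\psi_i\tilde\psi_j1\{Z_i=Z_j\}\,(M/f)(X_i,Z_i)\,k\big((X_i-X_j)/b\big).$$
Expand $\langle\bar L_{\theta^0}\dot L\rangle$. After centering, its diagonal terms contribute $O_P(b^2)$ to $W_n$. For the other terms use $\int K_a=1$, $\int k_1=0$ and the continuity of translations in $L^2$. Up to an error tending to zero in $L^2$,
$$W_n=m^{-1/2}\sum_j\xi_j+\frac2m\sum_{j<j'}\Gamma_{jj'}[k_2]-\frac{m^{1/2}}{n_v}\sum_{i\in\mathcal V}\xi_i-\frac1{n_v}\sum_{i\in\mathcal V}\sum_{j\ne i}\Gamma_{ij}[k_1].$$
Here $j,j'\le m$ for RCV and $j,j'\le n$ for LOO. For LOO the linear terms cancel up to $o_P(1)$, and the rest equals $(2/m)\sum_{i<j}\Gamma_{ij}[k_2-k_1]+o_P(1)$. For RCV the four sums are uncorrelated. Since $\mathsf E\,\Gamma_{12}[k]\Gamma_{12}[k]^\top\to c_0\int kk^\top$, the covariance tends to $\Omega$. The covariance conditional on the covariates has the same limit in probability, because its entries have variance $O(n^{-1}+n^{-2}b^{-p})$.

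Condition on the covariates and take a linear combination of the coordinates. Its linear coefficients are $O(n^{-1/2})$. Its matrix of quadratic coefficients has absolute row and column sums $O_\prec(b^{p/2})$. The invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010) applies to multilinear polynomials of bounded degree and variance in independent standardized variables with bounded third moments. If the sum of the squared coefficients involving any one variable tends to zero uniformly, the variables may be replaced by Gaussian ones without changing the weak limit. After this replacement, diagonalize the quadratic form. Its eigenvalues tend to zero uniformly, so the limit is normal. ∎

### B.3 Proof of Theorem 2.3

By Theorem 2.1 we may work in a compact set, where (2.2) holds simultaneously at all grid points and all $\tau\in\mathcal T_n$. Let $t=|\hat\theta-\theta^0|+b^2$ and $t_0=b^{\min(p,4)/2}$. Comparing $\hat\theta$ with a grid point nearest to $\theta^0$, and using (A.1), gives
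$$t^2\prec t_0t+b^{p/2}\gamma_p(t).$$
If $t\ge t_0$, then $\gamma_p(t)\le t$. Hence $t\prec t_0$, which is (i).

Let $p\le3$, $w=b^{-p/2}(\theta-\theta^0)$ and $\Psi_n(w)=\frac12w^\top Gw+w^\top W_n$. For $t\le2n^\epsilon b^{p/2}$, the remainder in (2.2) is $O_\prec(n^{2\epsilon}b^{p+1/6})$. Thus, for small $\epsilon$, uniformly over grid points with $|w|\le n^\epsilon$,
$$b^{-4-p}[\mathsf{CV}(\theta)-\mathsf{CV}(\theta^0)]=\tfrac12b^{-p/2}w^\top\nabla g(\theta^0)+\Psi_n(w)+o_P(1).$$
Let $w_n=O_P(1)$ minimize $\Psi_n$ on $\mathcal K$. Compare $\hat\theta$ with a grid point nearest to $\theta^0+b^{p/2}w_n$. Since $b^4=o(b^p)$,
$$\tfrac12b^{-p/2}\hat w^\top\nabla g(\theta^0)+\Psi_n(\hat w)\le\Psi_n(w_n)+o_P(1).$$
The gradient $\nabla g(\theta^0)$ vanishes except in coordinates with $d_k^0=0$. In those coordinates both it and $\hat w$ are nonnegative. Therefore $\hat w=O_P(1)$, and its distance from $\mathcal K$ is $o_P(1)$. Strong convexity of $\Psi_n$ gives $\hat w-w_n=o_P(1)$. The vector $w_n$ is a continuous function of $W_n$, so the stated limit follows. If all $d_k^0>0$, then $\mathcal K=\mathbb R^{p+q}$.

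The first $p$ coordinates of $k_1$ are linearly independent, because $\int u_j^2\,\partial_{a_k}K_a=2\mu_2a_k1\{j=k\}$. So are those of $k_2-k_1$, because the Fourier transform of $K_{a^0}$ differs from one away from the origin. Hence $\Omega\ge c\,\mathrm{diag}(I_p,0)$ for both rules, which gives the last assertion. ∎

### B.4 Proof of Theorem 3.1

Apply Proposition C.1 to the full sample, with $b=n^{-1/(p+4)}$. By part (c), a union bound over the grids and Theorem 2.1, replacing $\hat\theta_\tau$ by $\theta_\tau^0$ changes the estimates by $O_\prec(b^{9/4})$. By part (a) and Bernstein's inequality for the near observations, the normalized error equals
$$B_{\tau,\theta_\tau^0}+\frac{b^2}{f_\tau}\sum_{j\le n}K_{a_\tau^0}\Big(\frac{X_j-x_0}b\Big)1\{Z_j=z_0\}\big(\tau-1\{U_j<\tau\}\big)+o_P(1)$$
uniformly on $\mathcal T_n$.

Regard the sum as an empirical process indexed by $(a,\tau)$ in a compact set. Its envelope $Cb^{-p/2}1\{|X-x_0|\le Cb\}$ has bounded second moment and is $o(n^{1/2})$. The supremum of the increments over a parameter box of side $\epsilon$ has $L^2$ norm $O(\epsilon^{1/2})$, so the bracketing numbers are polynomial uniformly in $n$. The covariances converge to those stated. These are the hypotheses of the bracketing central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.23).

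Since $a_\tau^0$ is continuous, the process converges weakly to a limit with continuous paths. Interpolating the process therefore changes it by $o_P(1)$, and interpolating $Q_\tau$ costs $o(b^2)$. ∎

## Appendix C Auxiliary results

In the compact case, $\mathrm{Lip}(c_n)$ denotes a nonrandom function of $\theta\in\Theta$ whose supremum and Lipschitz constant are $O_\prec(c_n)$. For two parameter values we write $t=|\theta-\theta'|+b^2$.

**PROPOSITION C.1.** *Under Assumptions 1(i), 2, 3 and the range restrictions of Assumption 5, the following hold for $x\in\mathcal X_0$.*

*(a) W.o.p., $\delta=\widehat Q(x,z)-Q(x,z)$ and $\sup_x|L|\le Cr\log n$. Moreover $R\prec r^{3/2}$.*

*(b) Delete a nonrandom set of training indices, leaving at least $cn$. If $k$ deleted observations lie in the window, $\delta$ changes by $O_\prec((k^{1/2}+kr)/N)$.*

*(c) In the compact case, $\sup_x|L_\theta-L_{\theta'}|\prec b^2t$ and $\delta_\theta-\delta_{\theta'}\prec b^2t$. Simultaneously for all $|s|,|s'|\le b^{-2}\log n$,*
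$$R_\theta(s)-R_{\theta'}(s')\prec b^4\big(1+|s-s'|+b^{-2}|\theta-\theta'|\big)^{1/2}.\tag{C.1}$$

*Proof.* The bounds on $L$ follow from Bernstein's inequality on a fine net of points $x$. At a fixed $x$, the same bounds hold for $V=fB\mathbf e+\Phi/N$. Define
$$S(\beta)=\sum_jw_j\zeta_j\big(\tau-1\{y_j<\zeta_j^\top\beta\}\big),\qquad J=f\,\mathrm{diag}(1,\mu_2,\dots,\mu_2),\qquad\Xi(\beta)=\frac{S(\beta)}N+J\beta-V.$$
With $\zeta=(1,u^\top)^\top$, and $Q,\nabla_xQ$ evaluated at $(x,z)$,
$$\frac{\mathsf ES(\beta)}N=\sum_{z'}\Lambda_\lambda(z',z)\int\mathbf K(u)\zeta\,\big[\tau-F(Q+\nabla_xQ^\top hu+\zeta^\top\beta\,|\,x+hu,z')\big]f_{xz}(x+hu,z')\,du.$$
For $z'=z$, expand $F$ in its first argument about $Q(x+hu,z)$. For $z'\ne z$, expand it about $(Q,x)$. Since $K$ is even, the expression equals $fB\mathbf e+O(\chi^{3/2})$ at $\beta=0$. Its derivative on $\mathbb B$ is $-J+O_\prec(r^{1/2})$.

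In the compact case, one more term of the same expansion gives, for $|v|\le\log^2n$,
$$\mathsf ES(b^2v)/N=b^2\big[fB_\theta\mathbf e+bc_\theta-(J+bJ_\theta)v+\mathrm{Lip}(b^2)\big].\tag{C.2}$$
Here $c_\theta$ and $J_\theta$ are polynomial in $\theta$. By symmetry of $K$, the first coordinate of $c_\theta$ is zero, and $J_\theta$ has nonzero entries only in the off-diagonal positions of its first row and column. Assumption 3 allows the Taylor remainders to be differentiated once in $\theta$, which gives the Lipschitz bound.

For $\beta\in\mathbb B$, an observation with $Z_j=z$ contributes to $\Xi$ only if it is near. The other observations have weights $O(r)$. Bernstein's inequality therefore gives, simultaneously for $\beta,\beta'\in\mathbb B$,
$$\Xi(\beta)\prec r^{3/2},\qquad\Xi(\beta)-\Xi(\beta')\prec N^{-1}+(|\beta-\beta'|/N)^{1/2}+r^{1/2}|\beta-\beta'|.\tag{C.3}$$
For simultaneity, use a net of mesh $n^{-2}$. Only $O_\prec(1)$ residuals can change sign within that distance of a net point.

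In the compact case, changing $\theta$ to $\theta'$ changes each indicator with conditional probability $O_\prec(b^2|\theta-\theta'|)$. It changes $w_j\zeta_j$ by $O(|\theta-\theta'|)$, with an extra factor $b^2$ if $Z_j\ne z$. Also $\mathsf E\,\Xi(\beta)=\mathrm{Lip}(b^3)$ by (C.2). The same argument gives
$$\sup_{\beta\in\mathbb B}|\Xi_\theta(\beta)-\Xi_{\theta'}(\beta)|\prec b^4+b^3|\theta-\theta'|^{1/2}.\tag{C.4}$$

Take $s=0$, or $|s|\le b^{-2}\log n$ in the compact case. W.o.p., $\beta^\top(S(\beta)+s\mathbf e)<0$ on the boundary of $\frac12\mathbb B$. By convexity, all unrestricted minimizers lie in $\frac12\mathbb B$. Almost surely at most $p+1$ residuals vanish at any $\beta$, so the subgradient condition reads
$$J\hat\beta(s)=V+s\mathbf e/N+\Xi(\hat\beta(s))+O(1/N).\tag{C.5}$$
This proves (a).

In (b) there is no change if $k=0$. Otherwise let $\hat\beta'$ be the fit after deletion. It is independent of the deleted observations. Given their covariates and $\hat\beta'$, their scores at $\hat\beta'$ are independent and bounded, with means $O_\prec(r)$. Thus $S(\hat\beta')\prec k^{1/2}+kr$, while $S(\hat\beta(0))=O(1)$. The second bound in (C.3) gives (b).

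For (c), put $A=1+|s-s'|+b^{-2}|\theta-\theta'|$ and $\xi=b^{-4}|\hat\beta_\theta(s)-\hat\beta_{\theta'}(s')|$. By (C.3)–(C.5), $\xi\prec A+\xi^{1/2}+b\xi$, so $\xi\prec A$. Substituting this into the increment of $\Xi$ in (C.5) gives (C.1), because $bA\prec A^{1/2}$. ∎

A bounded number of observations changes $S$ and $\Phi$ by $O(1)$. Proposition C.1 therefore remains valid conditionally on their covariates and labels.

**PROPOSITION C.2.** *Tile $\mathbb R^p$ with boxes whose sides are comparable to $h_1,\dots,h_p$. For each box $\mathcal Q$ meeting $\mathcal X_0$, let $\xi_{\mathcal Q}$ be a function of the unordered observations within a bounded number of boxes of $\mathcal Q$, with their training or validation labels. Suppose that $|\xi_{\mathcal Q}|\le n^C$ and $\xi_{\mathcal Q}\prec Hc_n$, where $c_n\ge n^{-C}$ is nonrandom. Then $\sum_{\mathcal Q}(\xi_{\mathcal Q}-\mathsf E\xi_{\mathcal Q})\prec H^{1/2}c_n$.*

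*Proof.* Truncate each $\xi_{\mathcal Q}$ at $\pm n^\epsilon Hc_n$. W.o.p. this changes nothing, and it changes the means negligibly. Replace the sample size by a Poisson variable with that mean, separately for the two samples in RCV. Set $\xi_{\mathcal Q}=0$ on configurations where it is undefined.

The $O(1/H)$ summands now split into boundedly many families of independent variables. By Hoeffding's inequality, w.o.p. their sum is within $n^{2\epsilon}H^{1/2}c_n$ of a constant. The Poisson sizes equal the original ones with probability at least $c/n$, so the same holds for the original sample. By boundedness, the mean of the sum is within $O(n^{2\epsilon}H^{1/2}c_n)$ of that constant. ∎

The next proposition uses the classical device of splitting off a smooth component of a distribution (see Nummelin, 1978).

**PROPOSITION C.3.** *Let $\varphi$ be a fixed Lipschitz map from a cube centered at $0$ into $\mathbb R^D$, with $1,\varphi_1,\dots,\varphi_D$ linearly independent. Let $\xi_j$ be i.i.d. uniform on the cube. There are $c,c',C>0$ such that, for all $k\ge1$:*

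*(a) In any orthonormal basis, and up to total variation error $Ce^{-ck}$, $\sum_{j\le k}\varphi(\xi_j)$ is distributed as a sum of $\lfloor ck\rfloor$ independent uniform vectors on $[-c',c']^D$ and one further independent vector.*

*(b) If $\varphi(0)=0$ and the $\psi_j$ are independent signs, translation by $(1,0)$ changes the law of $\sum_{j\le k}\psi_j(1,\varphi(\xi_j))$ by at most $Ck^{-1/2}$ in total variation.*

*Proof.* No proper subspace contains all partial derivatives of $\varphi$ almost everywhere. Hence $(\xi_1,\dots,\xi_D)\mapsto\sum_j\varphi(\xi_j)$ has rank $D$ on a set of positive measure. By the coarea formula, its law has a nonzero absolutely continuous part. The convolution of two bounded integrable functions is continuous. So the law of a packet of $2D$ summands dominates a positive multiple of the uniform law on some ball.

Each packet can thus be generated so that, with fixed positive probability, it is a constant plus a uniform vector on a small cube of the given orientation. A binomial tail bound proves (a).

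For (b), add one summand to each packet. With probability bounded below, the first $2D$ signs equal $\tau$ and the last $\varphi(\xi)$ is small compared with the ball. The last sign can still take either value. The packet law therefore dominates a multiple of a product of two uniform laws: one on two points at distance one, and one on a smaller ball. Up to exponentially small error, the first coordinate of the sum then contains an independent $\mathrm{Bin}(\lfloor ck\rfloor,1/2)$ summand. A unit shift changes that law by $O(k^{-1/2})$. ∎

We apply this proposition after *thinning*. Fix $z$, a box $E\subset\mathcal X$ and a group of at least $cn$ observations. Select an observation if it is far, has $Z_j=z$ and $X_j\in E$, and passes an auxiliary coin toss with success probability proportional to $1/f_{xz}(X_j,z)$. Given the selected indices and the unselected observations, the selected positions are i.i.d. uniform on $E$, with independent signs. If $n\,\mathrm{vol}(E)\ge c\log^2n$, their number is w.o.p. at least a constant times $n\,\mathrm{vol}(E)$.

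**PROPOSITION C.4.** *In the compact case, under Assumptions 1(i), 2 and 3, with $\bar a=\prod_ka_k$ and up to a negligible error,*
$$\mathsf E\bar\ell(\delta)=\frac{f_eb^4}2\Big[B_\theta^2+\frac{\tau(1-\tau)\int\mathbf K^2}{\bar af_e^2f_{xz}}\Big]+\mathrm{Lip}(b^6).$$

*Proof.* We start from the finite-sample density formula of Koenker and Bassett (1978). As in Portnoy (2012), we combine it with Fourier inversion and the Cauchy–Binet identity. Here we must also track the dependence on $\theta$.

Let $D=p+1$. For a set $I$ of $D$ training indices with positive weights, let $\beta_I$ interpolate these observations, and let $\zeta_I$ be their design matrix. Let $S_{-I}$ be the score of the remaining observations, and put
$$\Pi_I=\Big\{\sum_{j\in I}c_jw_j\zeta_j:\ c_j\in[\tau-1,\tau]\Big\}.$$
Almost surely, $\beta_I$ is a minimizer exactly when $-S_{-I}(\beta_I)\in\Pi_I$. It is the only minimizer if this point is interior to $\Pi_I$. Every vertex of the set of minimizers is some $\beta_I$.

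Let $f_j(\beta)$ be the conditional density of $y_j$ at $\zeta_j^\top\beta$. Change variables from $(y_j)_{j\in I}$ to $\beta_I$. The expected sum of $\bar\ell(\beta_{I,1})$ over the minimizing $\beta_I\in\mathbb B$ is
$$\binom mD\int_{\mathbb B}\bar\ell(\beta_1)\,\mathsf E\Big[|\det\zeta_I|\prod_{j\in I}\big(1\{w_j>0\}f_j(\beta)\big)\,\mathsf P\big(-S_{-I}(\beta)\in\Pi_I\,\big|\,(X_j,Z_j)_{j\in I}\big)\Big]d\beta.\tag{C.6}$$

Thin in the window, keep the selected observations with sign $\tau$, and apply Proposition C.3(a) to $\varphi(u)=\mathbf K(u)\zeta$. Up to total variation error $Ce^{-cN}$, $S_{-I}(\beta)$ contains an independent sum of $\lfloor cN\rfloor$ uniform vectors. The characteristic function of that sum has negligible absolute integral outside the ball of radius $b^2\log n$. Up to negligible error, probabilities of subsets of a fixed bounded set are therefore integrals of
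$$s\mapsto\Big(\frac{b^2}{2\pi}\Big)^D\int_{|\omega|\le\log n}e^{-\mathrm ib^2\omega^\top s}\;\mathsf Ee^{\mathrm ib^2\omega^\top S_{-I}(\beta)}\,d\omega.\tag{C.7}$$
In particular, the boundary of $\Pi_I$ has negligible probability. Formula (C.6), with $\bar\ell$ replaced by $1$ and $\Pi_I$ by its boundary, shows that the minimizer is unique w.o.p. Hence (C.6) equals $\mathsf E\bar\ell(\delta)$ up to negligible error.

Put $\beta=b^2v$, $\bar J=J+bJ_\theta$ and $\bar c=fB_\theta\mathbf e+bc_\theta$. For $|\omega|\le\log n$,
$$\log\mathsf Ee^{\mathrm ib^2\omega^\top S_{-I}(\beta)}=\mathrm i\bar a\,\omega^\top(\bar c-\bar Jv)-\tfrac12\bar a\,\omega^\top\bar\Sigma\omega+\mathrm{Lip}(b^2).\tag{C.8}$$
Here $\bar\Sigma=\Sigma+b\Sigma_\theta$, the matrix $\Sigma=\tau(1-\tau)f_{xz}\int\mathbf K^2\zeta\zeta^\top$ is diagonal, and $\Sigma_\theta$ is linear in $a$ with the same zero pattern as $J_\theta$.

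To verify (C.8), write the characteristic function of one summand as $1$ plus $H$ times an integral over $u$, summed over $z'$ and the two residual signs. The weights, design density and sign probabilities in this integral are Lipschitz in $\theta$. Expand the exponential to second order and multiply by $m-D$. The linear term is given by (C.2). In the quadratic term, the probability of a negative residual in cell $z$ is $\tau+\mathrm{Lip}(b^2)$, and other cells contribute $\mathrm{Lip}(b^4)$. The remainder is $\mathrm{Lip}(b^{-4}b^6)$. Taking the logarithm adds $\mathrm{Lip}(1/m)$.

For bounded $s$, it follows that (C.7) equals $b^{2D}[\phi(v)+\mathrm{Lip}(b^2)]$, where $\phi(v)$ is the $\mathsf N(0,\bar a\bar\Sigma)$ density at $\bar a(\bar Jv-\bar c)$. This remains true when $s=-\sum_jc_jw_j\zeta_j$ varies with $\theta$ and the $u_j$ are held fixed. The volume of $\Pi_I$ is $|\det\zeta_I|\prod_{j\in I}w_j$. By the Cauchy–Binet identity,
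$$\binom mD\mathsf E\Big[(\det\zeta_I)^2\prod_{j\in I}w_jf_j(\beta)\Big]=\binom mDD!\,\det\mathsf E\big[w_1f_1(\beta)\zeta_1\zeta_1^\top\big]=b^{-4D}\big[\det(\bar a\bar J)+\mathrm{Lip}(b^2)\big].$$
Up to negligible error, (C.6) therefore equals
$$\int_{|v|\le\log^2n}\bar\ell(b^2v_1)\big[\det(\bar a\bar J)\phi(v)+\mathrm{Lip}(b^2)\big]dv.$$

The function $\det(\bar a\bar J)\phi$ is the normal density with mean $\bar J^{-1}\bar c$ and covariance $\bar a^{-1}\bar J^{-1}\bar\Sigma\bar J^{-1}$. By the zero patterns of $c_\theta$, $J_\theta$ and $\Sigma_\theta$, no term of order $b$ enters the mean or variance of its first coordinate. These are $B_\theta+\mathrm{Lip}(b^2)$ and $\Sigma_{11}/(\bar af^2)+\mathrm{Lip}(b^2)$. Finally, $\bar\ell(b^2v_1)=\frac12f_eb^4v_1^2+O(b^6|v_1|^3)$ does not depend on $\theta$. ∎

**PROPOSITION C.5.** *Consider LOO in the compact case, under Assumptions 1–3. For every cube $\mathcal Q$ of side $b$,*
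$$b^4\sum_{i:X_i\in\mathcal Q}M_i\tilde\psi_i(R_{i,\theta}-R_{i,\theta'})\prec b^4\gamma_p(t).$$

*Proof.* It suffices to sum over $Z_i=z$ for one fixed $z$. Write $\tilde R_i(s)=R_{i,\theta}(s)-R_{i,\theta'}(s)$ and $s_i=\mathbf K(0)\psi_i$. Split $\tilde\psi_i\tilde R_i(0)=A_i+D_i$, where
$$A_i=\tilde\psi_i\tilde R_i(s_i),\qquad D_i=\tilde\psi_i[\tilde R_i(0)-\tilde R_i(s_i)].$$
By (C.1), $\tilde R_i(s_i)\prec b^3t^{1/2}$ and $D_i\prec b^4$. For far $i$, property (F) shows that the argument $s_i$ restores the term of observation $i$ in $\Phi$.

*Step 1: reduction to finitely many windows.* Expand an even moment of order $\nu$ of $b^4\sum M_iA_i$ or $b^4\sum M_iD_i$. By exchangeability, label the distinct indices in a term $1,\dots,l$, with multiplicities $\nu_i$. Let $\mathcal S=\{i:\nu_i=1\}$. Write $\mathsf E_*$ for expectation given that these $l$ observations are far, lie in cell $z$, and have given positions in $\mathcal Q\cap\mathcal X_0$. The normalization, the choice of indices and the probability of falling in $\mathcal Q$ together contribute
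$$O(b^{4\nu}n^lb^{pl})=O(b^{4(\nu-l)})=O(b^{2(\nu-|\mathcal S|)}).\tag{C.9}$$

The *knots* of $i$ in coordinate $k$ are $X_{i,k}+\{0,\pm h_k,\pm h_k'\}$. Let $b\eta_{i,k}$ be their distance from the knots of the other $l-1$ points, capped at $b\eta_0$ for a small constant $\eta_0$. Put
$$\mathcal W_i=\prod_k(\eta_{i,k}\vee n^{-1})^{-1/2}.$$
For independent uniform positions in $\mathcal Q$, we claim that
$$\mathsf E\prod_{i\le l}\mathcal W_i\prec1.\tag{C.10}$$

Fix $k$ and numbers $\epsilon_i\le\eta_0$, and suppose that $\eta_{i,k}\le\epsilon_i$ for all $i$. From each $i$ with $\epsilon_i<\eta_0$, draw an arc to a point whose knots are within $b\epsilon_i$ of those of $i$. The cycles of this graph are disjoint and have length at least two. From each cycle remove an arc with the largest $\epsilon_i$. Integrate over the remaining forest, starting from its leaves. The probability is at most a constant times the product of $\epsilon_i$ over the retained arcs, which is $O(\prod_i\epsilon_i^{1/2})$. There are boundedly many graphs. A dyadic decomposition and independence of the coordinates give (C.10).

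We shall prove that
$$\mathsf E_*\prod_iA_i^{\nu_i}\prec(b^3t^{1/2})^\nu\prod_{i\in\mathcal S}b^2\mathcal W_i,\qquad\mathsf E_*\prod_iD_i^{\nu_i}\prec b^{4\nu}\prod_{i\in\mathcal S}\gamma_p(t)\mathcal W_i.\tag{C.11}$$
Since $b^2\le bt^{1/2}=O(\gamma_p(t))$, (C.9)–(C.11) bound both moments by $O_\prec((b^4\gamma_p(t))^\nu)$. Markov's inequality with $\nu$ large then proves the proposition.

Divide the other $n-l$ observations into $2l$ groups of comparable size, two for each $i$. By (F), only the positions and signs of the far observations in cell $z$ matter. All variables have polynomially bounded moments, so events of negligible probability may be discarded.

*Step 2: the terms $A_i$.* Let $\mathcal S'$ consist of those $i\in\mathcal S$ with $b^{-4}\prod_k\eta_{i,k}\ge\log^2n$. For the other $i\in\mathcal S$ we have $1\prec b^2\mathcal W_i$, so no cancellation is needed.

For $i\in\mathcal S'$, thin its first group in the box centered at $X_i$ with half-sides $b\eta_{i,k}$. Rescale this box to $[-1,1]^p$. On it, the coordinates of $\mathbf K(u)\zeta$ for all $2l$ windows are continuous, and are polynomials of bounded degree on each orthant. Such functions form a fixed finite-dimensional space. Choose a basis $1,\varphi_1,\varphi_2,\dots$ of that space with $\varphi(0)=0$.

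Let $\xi_j$ be the rescaled positions of the selected observations. By (F), the variables $\tilde R_1(s_1),\dots,\tilde R_l(s_l)$ depend on $\psi_i$ and on these observations only through
$$T_i=\psi_i(1,0)+\sum_j\psi_j(1,\varphi(\xi_j)).$$
Condition on all $T_i$, $i\in\mathcal S'$, on the selections, and on the data not entering these sums. Every $\tilde R_i(s_i)$ is then fixed, and the signs $\psi_i$, $i\in\mathcal S'$, are independent.

The two values of $\psi_i$ differ by one, and $\mathsf E\psi_i=0$. Given the selections, Proposition C.3(b) therefore yields
$$\mathsf E\,\big|\mathsf E(\psi_i|T_i)\big|\le C\Big(b^{-4}\prod_k\eta_{i,k}\Big)^{-1/2}=Cb^2\mathcal W_i.$$
The $T_i$ are independent given the selections. This proves the first bound in (C.11).

*Step 3: perturbing one fit.* Start again from $\mathsf E_*$, and now condition also on $\psi_1,\dots,\psi_l$. Fix $i\in\mathcal S$ and put
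$$\eta=\max_k\eta_{i,k},\qquad\sigma=b^{-2}\eta^{3/2}\le b^{-2}.$$
Suppose that $\sigma\ge1$ and, after relabeling coordinates, that $\eta=\eta_{i,1}$. The edges of the two windows of $i$ are *close* if $|a_1-a_1'|\le\eta/4$, and *separated* otherwise. Set $\eta'=\eta$ in the first case and $\eta'=\eta/4$ in the second.

For each $k\ge2$, choose an interval $E_k$ of length $cb$ inside $(X_{i,k},X_{i,k}+h_k\wedge h'_k)$ that contains no knot. This is possible because the number of knots is bounded. At each edge $X_{i,1}\pm h_1$, take the inner and the outer interval at distance between $b\eta'/2$ and $b\eta'$ from it. Their products with $\prod_{k\ge2}E_k$ are four boxes. On each box, every window's function $\mathbf K(u)\zeta$ is a polynomial.

Thin the first group of $i$ in these boxes. Keep $\lfloor cb^{-4}\eta\rfloor$ observations with sign $\tau$ from each box, and condition on the rest. This number is at least of order $b^{-8/3}$. The kept observations enter all $2l$ vectors $\Phi$ only through one *moment vector*. That vector lists, for each box, the sums of the nonconstant monomials of bounded degree in coordinates rescaled to $[-1,1]^p$.

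A direction for the moment vector is specified by giving, for each box, a linear functional on polynomials that vanishes on constants. On the inner box at $X_{i,1}\pm h_1$ take
$$P\mapsto\mp\,b\,\partial_1P(X_{i,1}\pm h_1,X_{i,2},\dots,X_{i,p}),$$
and on the adjacent outer box take its negative. In the rescaled coordinates the evaluation points are bounded, and $b\partial_1$ carries a factor $4/\eta'$. The resulting direction thus has norm of order $1/\eta$. A unit move in it has the following effects.

- For a window centered at another point, $\mathbf K(u)\zeta$ is the same polynomial on adjacent inner and outer boxes. Its vector $\Phi$ does not change.
- For the $\theta$-window of $i$, the outer boxes contribute nothing. The first slope coordinate cancels between the two edges, and the other slope coordinates vanish at the evaluation points. So $\Phi$ changes by $-2\tau K(0)^{p-1}K'(1-)a_1^{-1}\mathbf e$, which is nonzero by Assumption 1(ii).
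- For the $\theta'$-window of $i$, there is no change if the edges are separated, for the reason in the first item. If they are close, the change is $-2\tau K(0)^{p-1}P_K'(a_1/a_1')(a_1')^{-1}\mathbf e$, where $P_K$ is the polynomial equal to $K$ on $[0,1]$. This is $\vartheta$ times the previous change, where $\vartheta=1+O(t)$, and $\vartheta\in[1/2,2]$ for small $\eta_0$.

Apply Proposition C.3(a) to the moment vector, treating one position from each box as a single draw. Use a basis whose first vector is parallel to the direction above. Condition on everything except the first coordinates of the uniform summands.

The remaining randomness adds $y_i\mathbf e$ to $\Phi$ for the $\theta$-window of $i$. Here $y_i$ is a sum of order $b^{-4}\eta$ i.i.d. centered uniform variables of width of order $\eta$. It therefore has a symmetric unimodal density bounded by $C/\sigma$, and $|y_i|\le\frac18\sigma\log n$ w.o.p. In particular,
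$$d_{\rm TV}(y_i+s,\,y_i)\le C|s|/\sigma.\tag{C.12}$$
If the edges are close, the $\theta'$-window receives $\vartheta y_i\mathbf e$. If they are separated, repeat the construction with the second group and with $\theta$ and $\theta'$ exchanged. This gives an independent variable $y_i'$ that affects only the $\theta'$-window.

Carry this out for every $i\in\mathcal S$ with $\sigma\ge1$, and let $\mathcal G$ be generated by all the conditioned variables. Given $\mathcal G$, these $D_i$ are independent, and all the other $D_i$ are fixed.

*Step 4: the conditional mean of $D_i$.* By (F), $R_{i,\theta}(s)=\Psi_1(y_i+s)$ for a $\mathcal G$-measurable function $\Psi_1$. By (C.1), the oscillation of $\Psi_1$ on $|y|\le\frac14\sigma\log n$ is $O_\prec(b^4\sigma^{1/2})$. The same holds for the $\theta'$-window. By (C.12),
$$\mathsf E_*(D_i|\mathcal G)\prec b^4\sigma^{-1/2}.\tag{C.13}$$
We also claim that
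$$\mathsf E_*(D_i|\mathcal G)\prec b^3t^{1/2}/\sigma.\tag{C.14}$$
If the edges are separated, then $\sigma\le b^{-2}\eta\le4b^{-2}t$, so (C.14) follows from (C.13).

If they are close, write $R_{i,\theta'}(s)=\Psi_2(\vartheta y_i+s)$ and $\Psi_3(y)=\Psi_1(y)-\Psi_2(\vartheta y)$. By (C.1), on the same range of $y$,
$$\Psi_3\prec b^4(1+t\sigma+b^{-2}t)^{1/2}\prec b^3t^{1/2}.$$
Moreover,
$$D_i/\psi_i=\big[\Psi_3(y_i)-\Psi_3(y_i+s_i)\big]+\big[\Psi_2(\vartheta(y_i+s_i/\vartheta))-\Psi_2(\vartheta(y_i+s_i))\big].$$
By (C.12), the brackets have conditional means $O_\prec(b^3t^{1/2}/\sigma)$ and $O_\prec(b^4\sigma^{1/2}t/\sigma)$. Since $b\sigma^{1/2}\le1$ and $t$ is bounded, (C.14) follows.

It remains to combine the two bounds. We have $\mathcal W_i\ge\eta^{-p/2}=(b^2\sigma)^{-p/3}$. For $1\le\sigma\le b^{-2}$,
$$(b^2\sigma)^{p/3}\min\big(\sigma^{-1/2},\,b^{-1}t^{1/2}\sigma^{-1}\big)\le\gamma_p(t).$$
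For $p=1$, use the first entry of the minimum. For $p=2$, use the geometric mean of the entries with weights $2/3$ and $1/3$. For $p\ge3$, use the second entry. Thus $\mathsf E_*(D_i|\mathcal G)\prec b^4\gamma_p(t)\mathcal W_i$.

If $\sigma<1$, then $\gamma_p(t)\mathcal W_i\ge\gamma_p(t)b^{-2p/3}\ge1$, so the same bound follows from $D_i\prec b^4$. Conditional independence now gives the second bound in (C.11). ∎
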